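# Learning Flatness from Data: Minimax Rates for Test Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware optimizers flatten the training loss, but that flatness need not carry over to unseen data. In the experiments of Fu et al. on Extragradient-Inspired Sharpness-Aware Minimization (EISAM), ordinary SAM is far flatter than SGD on the training set and sharper than SGD on the test set. We ask how many samples are needed to match the *test* sharpness of the flattest population minimizer. For overparameterized convex and strongly convex problems with Lipschitz Hessians, we determine the minimax rate in all problem parameters, up to absolute constants. For noisy convex losses it is $n^{-1/6}+\sqrt{\log d/n}$, and a one-pass proximal method with perturbation radius of order $n^{-1/6}$ attains it. A bounded fourth derivative improves $n^{-1/6}$ to $n^{-1/4}$, and further derivatives give no improvement. Interpolation improves it to $n^{-1/2}$, while without convexity the error does not decay. Finally, we give a convex problem on which SAM and EISAM lower training sharpness and raise test sharpness.

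## 1 Introduction

Flat minima have long been associated with good generalization [2], and Sharpness-Aware Minimization (SAM) [3] turns this association into an optimizer. Its success is commonly assessed through the largest Hessian eigenvalue of the training loss. Once an optimizer targets that eigenvalue, it can overfit it, as it can any other training statistic.

Fu et al. [1, Sec. 3.4] measure the eigenvalue on both splits of CIFAR-100. On the training set, the smallest values they record are 667.4 for SGD, 50.0 for SAM and 77.1 for their optimizer EISAM. On the test set, the values are 797.8, 978.7 and 314.8. The flattest method on one split is the sharpest on the other. Their theory concerns the loss, so these numbers leave a basic question open: **can test flatness be learned, and from how many samples?**

We answer this under the curvature assumptions of [1], extended to allow zero strong convexity, when the dimension $d$ exceeds the sample size $n$. Table 1 gives the rates with problem constants set to one.

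**Table 1.** Minimax excess test sharpness, for $\log d\le n<d$.

| Sample losses | Rate |
|---|---|
| Nonconvex, Lipschitz Hessian | $1$ |
| Convex, Lipschitz Hessian | $n^{-1/6}+\sqrt{\log d/n}$ |
| Convex, derivatives bounded up to any fixed order $p\ge4$ | $n^{-1/4}+\sqrt{\log d/n}$ |
| Convex, Lipschitz Hessian, common minimizer | $\sqrt{\log d/n}$ |

This paper makes four contributions.

- **An Optimal Method:** A proximal sharpness-aware method controls test sharpness with only logarithmic dependence on dimension, and its excess risk vanishes.
- **Matching Lower Bounds:** No learner does better, even with unlimited computation and no constraint on its risk.
- **Smoothness and Convexity:** Additional smoothness helps only up to order four, and convexity cannot be dropped.
- **Overfitting of Sharpness:** SAM and EISAM provably exhibit the train–test reversal on a convex problem.

## 2 Related Work

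**Flatness and Generalization.** Much work asks whether a flat training loss implies a small test loss [4]–[6]. Schliserman et al. [7] show that it need not, even in smooth stochastic convex optimization. We study a different quantity, the curvature of the test loss.

**Dynamics of SAM.** Bartlett et al. [8] and Wen et al. [9] explain how the oscillations of SAM reduce the top eigenvalue of the training Hessian. Section 5 uses their mechanism and follows its effect on the test Hessian.

**Finding Flat Minima.** Ahn et al. [10] give guarantees for a local notion of flatness. The closest work is that of L. Zhang et al. [11]. Given exact values of a convex function with Lipschitz third derivative, they match the smallest Hessian trace among its minimizers to accuracy $\epsilon$ in $O(d^4/\epsilon^2)$ iterations. We adapt their benchmark to the top eigenvalue. We also use their observation that a Hessian-penalized convex loss is close to a convex smoothed loss. In our problem the function is unknown and the obstacle is statistical. Uniform convergence of Hessians [13] addresses that obstacle only for $n\gtrsim d$. We know of no earlier minimax result for test sharpness.

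**Technical Tools.** Two-sided weight perturbations were used for trace regularization in [12]. Our upper bound also uses matrix multiplicative weights [16], [17], the auxiliary-sequence argument of [18], and the stochastic proximal analysis of [19]. Exponentially many random bumps are the device behind lower bounds for empirical risk minimization (ERM) in [14], [15]. We place such bumps in the Hessian, where they defeat every learner.

## 3 Methodology

### 3.1 Training and Test Sharpness

Let $S$ consist of $n$ independent samples from a distribution $\mathfrak D$, and let $f(w,z)$ be the loss at $w\in\mathbb R^d$. Write $F=\mathbb E_zf(\cdot,z)$, and let $F_B$ be the average loss over $B\subset S$. The training and test sharpness are
$$\lambda_S(w)=\lambda_{\max}(\nabla^2F_S(w)),\qquad \lambda(w)=\lambda_{\max}(\nabla^2F(w)).$$
With $g_t=\nabla F_{B_t}(w_t)$, the EISAM update [1] is
$$w_{t+1}=w_t-sg_t-\eta\nabla F_{B_t}\big(w_t-sg_t+\rho\,g_t/\|g_t\|\big).\tag{1}$$
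Setting $s=0$ gives SAM, and $s=\rho=0$ gives SGD.

### 3.2 Proximal Sharpness-Aware Minimization

Our method differs from (1) in three ways. It perturbs on both sides of the iterate, which cancels the first-order term. It learns the perturbation directions from earlier samples. It also takes the implicit step that an extragradient step approximates [20].

**Algorithm 1.** The inputs are samples $z_1,\dots,z_T$, parameters $\rho,\eta>0$, a closed convex set $W$ (by default $\mathbb R^d$), and a start $w_1\in W$. Both $W$ and $w_1$ are independent of these samples. Put $\beta=L^{-1}\sqrt{\log d/T}$, where $L$ is the smoothness constant. For $t=1,\dots,T$:

1. Normalize $\exp(\beta\sum_{k<t}H_k)$ to a matrix $P_t$ of trace one, with spectral decomposition $P_t=\sum_jp_jv_jv_j^\top$.
2. Define $\phi_t(w,z)=\frac12\sum_jp_j\,[f(w+\rho v_j,z)+f(w-\rho v_j,z)]$.
3. Set $w_{t+1}=\arg\min_{u\in W}\{\phi_t(u,z_t)+\|u-w_t\|^2/(2\eta)\}$.
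4. Set $H_t=\nabla^2f(w_{t+1},z_t)$.

The output is $\bar w=\frac1T\sum_{t=1}^Tw_t$.

The method stores $d\times d$ matrices, so it is intended as a statistical benchmark.

## 4 EXCESS SHARPNESS ANALYSIS

This section states the upper and lower bounds. Their proofs are in Appendix A.

### 4.1 Notations and Preliminaries

Vector norms are Euclidean, and norms of higher derivatives are operator norms. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. Fix $L,K,R>0$ and $\mu,\sigma\ge0$.

**Definition 1 (Convexity and Smoothness).** Each $f(\cdot,z)$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f(w,z)\preceq LI$.

**Definition 2 (Lipschitz Hessian).** For all $w,v,z$, we have $\|\nabla^2f(w,z)-\nabla^2f(v,z)\|\le K\|w-v\|$.

**Definition 3 (Flattest Minimizer and Noise).** The risk $F$ is finite and has a global minimizer of norm at most $R$. Among these minimizers, $w^*$ has the least test sharpness $\lambda^*=\lambda(w^*)$, and $\mathbb E\|\nabla f(w^*,z)\|^2\le\sigma^2$.

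A learner may use $f$, $S$, the five parameters and internal randomness. For its output $\hat w$, put
$$\varepsilon_{\rm sh}=\mathbb E\lambda(\hat w)-\lambda^*,\qquad\varepsilon_{\rm exc}=\mathbb EF(\hat w)-F(w^*).$$
The rates are expressed through
$$D=\min\Big\{R,\frac{\sigma}{\mu\sqrt n}\Big\},\qquad\rho_n=\Big(\frac{\sigma D}{K\sqrt n}\Big)^{1/3}+\frac D{\sqrt n},\qquad\mathcal E_n=K\rho_n+L\sqrt{\frac{\log d}n},$$
where $D=R$ if $\mu=0$.

Put $\tau=\rho^2/2$ and $e_\rho=K\rho^3/6$. By Taylor's theorem, each sample loss satisfies, for all $w$ and all unit vectors $v$,
$$\Big|\frac{f(w+\rho v)+f(w-\rho v)}2-f(w)-\tau\,v^\top\nabla^2f(w)v\Big|\le e_\rho.\tag{2}$$

### 4.2 Convergence Analysis

**Lemma 1 (Approximate Jensen Inequality).** Let $b$ be convex and satisfy (2), and let $\bar u$ be the mean of $u_1,\dots,u_T$. Then
$$b(\bar u)I+\tau\nabla^2b(\bar u)\preceq\frac1T\sum_t\big[b(u_t)I+\tau\nabla^2b(u_t)\big]+2e_\rho I.$$

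Letting $\rho\to0$ shows that the Hessian is matrix convex on the set of minimizers. For $\rho>0$, the lemma quantifies the cost of knowing that set only approximately.

Given the past, let $u_t(z)$ be the result of Step 3 on a fresh sample $z$, and let $\mathbb E_z$ average over that sample only. Define
$$\Delta_t(z)=\|u_t(z)-w_t\|,\qquad M_t=\mathbb E_z\nabla^2f(u_t(z),z),$$
$$b(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle\ge0.$$

**Lemma 2 (One-Step Progress).** If $w^*\in W$, then
$$\begin{aligned}&\mathbb E_z\Big[b(u_t(z),z)+\tau K\Delta_t+\frac{\Delta_t^2}{4\eta}\Big]+\tau\big(\langle P_t,M_t\rangle-\lambda^*\big)\\&\qquad\le\frac{\|w_t-w^*\|^2-\mathbb E_z\|u_t(z)-w^*\|^2}{2\eta}+\eta(\sigma+\tau K)^2+2e_\rho.\end{aligned}$$

**Lemma 3 (Tracking the Sharpest Direction).** There is a martingale $(N_t)$, with $N_0=0$ and increments bounded by $2L$, such that
$$\lambda_{\max}\Big(\sum_tM_t\Big)\le\sum_t\langle P_t,M_t\rangle+4L\sqrt{T\log d}+N_T.$$

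For $n\ge2$ and $D>0$, the *tuned method* runs Algorithm 1 on $T=\lfloor n/2\rfloor$ samples with
$$\rho=\rho_n,\qquad\eta=\frac{D}{(\sigma+\tau K)\sqrt T}.$$
It starts at $w_1=0$ if $D=R$, and otherwise at the ERM of the remaining samples.

**Theorem 1 (Test Sharpness Bound).** Under Definitions 1–3, in every dimension, the tuned method satisfies
$$\varepsilon_{\rm sh}\le14\,\mathcal E_n,\qquad\varepsilon_{\rm exc}\le\Big(\frac{\rho_n^2}2+\frac{4LD}{K\sqrt n}\Big)(L+14\,\mathcal E_n).$$
If instead $W$ is the ball of radius $D\sqrt{2/\delta}$ around $w_1$, then $\lambda(\bar w)\le\lambda^*+C_\delta\mathcal E_n$ with probability at least $1-3\delta$. The constant $C_\delta$ depends only on $\delta\in(0,1/3)$.

For fixed problem constants and $\log d\le n$, the excess risk is $O(n^{-1/3})$. When $\mu=\sigma=0$, the tuned learning rate grows like $\sqrt n$, which is why we use an implicit step.

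### 4.3 Minimax Excess Sharpness

**Theorem 2 (Minimax Rate).** Let $d>n\ge2$ and $\mu\le L/8$. Over all learners and all problems satisfying Definitions 1–3,
$$\inf_{\hat w}\ \sup_{f,\mathfrak D}\ \varepsilon_{\rm sh}\ \asymp\ \min\Big\{L,\ KD,\ \Big(\frac{K^2\sigma D}{\sqrt n}\Big)^{1/3}+\frac{KD}{\sqrt n}+L\sqrt{\frac{\log d}n}\Big\},$$
with absolute constants in both directions.

The quantity $\sigma D/\sqrt n$ is the usual noise term in excess risk, and test sharpness pays its cube root. In high-dimensional noisy convex problems, accuracy $\epsilon$ therefore requires order $\epsilon^{-6}$ samples, while $\epsilon^{-2}$ suffice for the loss.

The theorem also shows when sharpness awareness cannot help in the worst case. If $D<R$ and $\mu^2\ge K\sigma/\sqrt n$, then $\rho_n\ge D$. The rate is then $\min\{L,KD\}$, which ERM already attains.

### 4.4 Smoother and Nonconvex Extensions

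**Theorem 3 (Saturation at Order Four).** Let $d>n\ge2$, $\mu=0$ and $L=K=\sigma=R=1$. Fix $p\ge4$, and require in addition that $f(\cdot,z)\in C^p$ with $\|\nabla^jf\|\le1$ for $2\le j\le p$. Up to constants depending only on $p$, the minimax excess sharpness is
$$\min\big\{1,\ n^{-1/4}+\sqrt{\log d/n}\big\}.$$

**Theorem 4 (Nonconvex Impossibility).** Let $d>n\ge2$, and weaken the Hessian bounds in Definition 1 to $\|\nabla^2f\|\le L$. Then the minimax excess sharpness is of order $\min\{L,KR\}$, even when $\sigma=0$.

In the nonconvex class, the data thus improve on the constant output $\hat w=0$ by at most a constant factor.

## 5 Hessian Spectra of EISAM

We now exhibit the reversal that motivated the question. Write $w=(x,y)$ with $y\in\mathbb R$. If $g_t=0$ in (1), interpret $g_t/\|g_t\|$ as the unit vector along $y$.

**Theorem 5 (Flatter in Training, Sharper at Test Time).** There are absolute constants $c,\rho_0,L,K>0$ such that, for every $n$, some problem in dimension $8n+1$ satisfies Definitions 1–3 with $\mu=\sigma=0$ and $w^*=0$, and has the following property.

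Let $0\le s\le1/6$, $0<\eta\le1/6$ and $0<\rho\le\rho_0$. Run (1) from $(0,y_1)$ with $|y_1|\le\rho$, using any mini-batches that visit each example infinitely often. Then $F(w_t)-F(w^*)\le3\rho^2$ for all $t$, and
$$\mathbb E\limsup_{t\to\infty}\lambda_S(w_t)\le\lambda^*-c,\qquad\mathbb E\liminf_{t\to\infty}\lambda(w_t)\ge\lambda^*+c.$$
SGD with the same start, learning rate and batches keeps both sharpness values within $c/2$ of $\lambda^*$.

The proof is in Appendix B. The gap does not shrink with $n$ or $\rho$, and the prediction step does not remove it. This is a statement about prolonged training, and it makes no claim about EISAM with early stopping.

## 6 Conclusion

Test flatness is learnable in overparameterized convex problems, although noise makes it much harder to learn than the loss. Theorem 2 gives the exact rate, and Theorem 1 gives a perturbation radius that attains it. Theorem 5 shows that reducing training sharpness can move test sharpness in the wrong direction. We do not claim that the excess risk bound in Theorem 1 is optimal. Whether two gradient evaluations per sample suffice for the optimal sharpness rate also remains open.

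## Appendix A: Additional Material for Section 4

### A.1 Proof of Lemma 1 (Approximate Jensen Inequality)

Fix a unit vector $v$. The function $u\mapsto\frac12[b(u+\rho v)+b(u-\rho v)]$ is convex. By (2), it is within $e_\rho$ of $b(u)+\tau v^\top\nabla^2b(u)v$. Jensen's inequality gives the claim in the direction $v$. ∎

### A.2 Proof of Lemma 2 (One-Step Progress)

Write $u=u_t(z)$ and $\xi=\nabla f(w^*,z)$. Optimality in Step 3 gives
$$\Delta_t\le\eta\|\nabla\phi_t(w_t,z)\|\le\eta(\|\xi\|+L\|w_t-w^*\|+L\rho),$$
so all expectations below are finite. The objective of Step 3 is $1/\eta$-strongly convex, and hence
$$\phi_t(u,z)-\phi_t(w^*,z)+\frac{\Delta_t^2}{2\eta}\le\frac{\|w_t-w^*\|^2-\|u-w^*\|^2}{2\eta}.$$
By (2), we may replace $\phi_t$ by $f+\tau\langle P_t,\nabla^2f\rangle$ at a total cost of $2e_\rho$. Next,
$$f(u,z)-f(w^*,z)\ge b(u,z)+\langle\xi,w_t-w^*\rangle-\|\xi\|\Delta_t,$$
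$$(\|\xi\|+\tau K)\Delta_t\le\frac{\Delta_t^2}{4\eta}+\eta(\|\xi\|+\tau K)^2.$$
Combine these inequalities and apply $\mathbb E_z$. The claim follows from $\mathbb E\xi=0$, $\mathbb E(\|\xi\|+\tau K)^2\le(\sigma+\tau K)^2$ and $\langle P_t,\nabla^2F(w^*)\rangle\le\lambda^*$. ∎

### A.3 Proof of Lemma 3 (Tracking the Sharpest Direction)

If $d=1$ or $\log d>T$, take $N_t=0$, using $0\preceq M_t\preceq LI$. Otherwise $0<\beta L\le1$.

For symmetric matrices $X_t$ with $\|X_t\|\le L$, let $Z_t=\operatorname{tr}\exp(\beta\sum_{k<t}X_k)$, and let $P_t^X$ be this exponential divided by $Z_t$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^A\preceq I+A+A^2$ for $\|A\|\le1$. They give
$$Z_{t+1}\le Z_t\exp\big(\beta\langle P_t^X,X_t\rangle+\beta^2L^2\big).$$
Since $Z_1=d$, it follows that
$$\lambda_{\max}\Big(\sum_tX_t\Big)\le\sum_t\langle P_t^X,X_t\rangle+2L\sqrt{T\log d}.$$
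Apply this to $H_t$, with weights $P_t$, and to $M_t-H_t$, with weights denoted $\tilde P_t$. Subadditivity of $\lambda_{\max}$ gives the claim with
$$N_T=\sum_{t\le T}\langle\tilde P_t-P_t,M_t-H_t\rangle.$$
This is a martingale because both weights depend only on the past and $H_t$ has conditional mean $M_t$. ∎

### A.4 Proof of Theorem 1 (Test Sharpness Bound)

**Initialization.** If $w_1$ is the ERM of the remaining sample $S'$, then $\mu\|w_1-w^*\|\le\|\nabla F_{S'}(w^*)\|$. The right side has second moment at most $2\sigma^2/n$. For either initialization, therefore,
$$\mathbb E\|w_1-w^*\|^2\le2D^2.\tag{3}$$

**Averaging.** Fix the run and a fresh sample $z$. Put $\bar u=\frac1T\sum_tu_t(z)$ and $\bar\Delta=\|\bar u-\bar w\|\le\frac1T\sum_t\Delta_t$. Lemma 1 applied to $b(\cdot,z)$, together with Definition 2, gives
$$b(\bar u,z)I+\tau\nabla^2f(\bar w,z)\preceq\frac1T\sum_t\Big[\big(b(u_t,z)+\tau K\Delta_t\big)I+\tau\nabla^2f(u_t,z)\Big]+2e_\rho I.\tag{4}$$
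Since $b$ is nonnegative and $L$-smooth, $\|\nabla b\|^2\le2Lb$. Smoothness and Cauchy–Schwarz then give
$$b(\bar w,z)\le\Big(\sqrt{b(\bar u,z)}+\sqrt{L/2}\,\bar\Delta\Big)^2\le(1+2\eta L)\Big(b(\bar u,z)+\frac1T\sum_t\frac{\Delta_t^2}{4\eta}\Big).$$
Insert this in (4), apply $\mathbb E_z$, and take the top eigenvalue. Note that $\mathbb E_zb(\bar w,z)=F(\bar w)-F(w^*)$. Apply Lemmas 3 and 2, and take the expectation over the run. The squared distances telescope, leaving
$$\frac{\varepsilon_{\rm exc}}{1+2\eta L}+\tau\varepsilon_{\rm sh}\le\frac{D^2}{\eta T}+\eta(\sigma+\tau K)^2+4e_\rho+4\tau L\sqrt{\frac{\log d}T}.\tag{5}$$
This holds for all $\rho,\eta>0$ and any $e_\rho$ satisfying (2).

**Tuning.** Since $T\ge n/3$, the first two terms on the right sum to at most $4D(\sigma+\tau K)/\sqrt n\le6K\rho_n^3$. The whole right side is thus at most $14\tau\mathcal E_n$. The sharpness bound follows from $\varepsilon_{\rm exc}\ge0$. The risk bound follows from $\varepsilon_{\rm sh}\ge-L$ and $\eta\tau\le2D/(K\sqrt n)$.

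**Probability bound.** Put $D'=D\sqrt{2/\delta}$. By (3), $w^*\in W$ with probability at least $1-\delta$. Condition on such a $w_1$.

Let $a_t=\|w_t-w^*\|^2$, and let $Y_t$ be $a_{t+1}$ minus its conditional mean. Drop $b(\bar u,z)\ge0$ from (4), apply $\mathbb E_z$, and use Lemmas 3 and 2 to get
$$\begin{aligned}\tau(\lambda(\bar w)-\lambda^*)\le{}&\frac{a_1+\sum_t\big(Y_t-\frac12\mathbb E_z\Delta_t^2\big)}{2\eta T}+\eta(\sigma+\tau K)^2\\&+4e_\rho+\frac\tau T\big(4L\sqrt{T\log d}+N_T\big).\end{aligned}$$
We have $|Y_t|\le4D'^2$. Since $|a_{t+1}-a_t|\le4D'\Delta_t(z_t)$, the conditional variance of $Y_t$ is at most $16D'^2\,\mathbb E_z\Delta_t^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives
$$\mathbb E\exp\Big(\frac1{32D'^2}\sum_t\big(Y_t-\tfrac12\mathbb E_z\Delta_t^2\big)\Big)\le1.$$
So the sum is at most $32D'^2\log(1/\delta)$, except with probability $\delta$. By Azuma's inequality, $N_T\le2L\sqrt{2T\log(1/\delta)}$, except with probability $\delta$. The same tuning completes the proof. ∎

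### A.5 Proof of Theorem 2 (Minimax Rate)

By (3), the output $w_1$ has $\varepsilon_{\rm sh}\le\min\{L,\sqrt2KD\}$. Together with Theorem 1, this proves the upper bound. If $D=0$, a fixed quadratic gives the matching lower bound of zero, so assume $D>0$.

For each summand $X$ in the rate, we construct a family that forces $\varepsilon_{\rm sh}\gtrsim\min\{L,KD,X\}$. The largest of these three bounds proves the theorem. In each family, $f$ is fixed, and the distribution depends on a uniformly random hidden parameter.

We use the following standard facts [21]:

- Total variation satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.
- If $M$ laws each have KL divergence at most $J$ from one reference law, a uniformly chosen one can be identified with probability at most $(J+\log2)/\log M$ (Fano's inequality).

**Building blocks.** In any dimension, let $h(y)=1-e^{-\|y\|^2/2}$. Then
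$$0\le h\le\min\{1,\|y\|^2/2\},\qquad\|\nabla^2h\|\le1,\qquad\nabla^2h(0)=I,\qquad\|\nabla h\|^2\le2h.$$
Let $\psi$ be a smooth radial function with a fixed profile and values in $[0,1]$, equal to $1$ near $0$ and to $0$ outside radius $1/40$. The derivatives of $h$ and $\psi$ of each order have dimension-free bounds, because evaluating a $j$th derivative involves only a $(j+1)$-dimensional subspace.

Fix a smooth even function $V$ with $0\le V''\le1$, $V=0$ on $[-\frac12,\frac12]$, and $V''=1$ outside $(-1,1)$. For scalar $x$ and vector $y$, put
$$q(x,y)=3\|y\|^2+6V(x)-(1+\cos x)h(y).$$
Since $\cos x\ge\frac12$ on $[-1,1]$,
$$q_{xx}=6V''+h\cos x\ge h/2,\qquad\|q_{xy}\|^2\le2h,\qquad q_{yy}\succeq(5-\cos x)I\succeq4I.\tag{6}$$
Thus $\|q_{xy}\|^2\le4q_{xx}$, and $q$ is convex. On $[-\frac12,\frac12]\times\{0\}$, both $q$ and $\nabla q$ vanish, and $\nabla^2q=\operatorname{diag}(0,(5-\cos x)I)$.

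**Scaling.** Each function $G(x,y)$ rescaled below has second and third derivatives bounded by an absolute constant $C\ge1$. Fix $c=1/(50C)$. Given $0<r\le\min\{\ell,L/K\}$, put $\gamma=cKr$. Then $\tilde G(x,y)=\gamma r^2G(x/\ell,y/r)$ satisfies
$$\pm\nabla^2\tilde G\preceq C\gamma\operatorname{diag}(r^2\ell^{-2}I,\ I),\qquad C\gamma\le L/16,\qquad\|\nabla^3\tilde G\|\le K.\tag{7}$$

**Noise.** In each family, $w^*=(x^*,0)$ with $x^*\in\mathbb R^m$ and $\|x^*\|\le D/4$. Each sample includes an independent vector $\zeta\sim N(x^*,\frac{nD^2}{4m}I)$, and the loss includes $\frac\alpha2\|x-\zeta\|^2$. All other terms have zero gradient at $w^*$. Hence $\nabla F(w^*)=0$, and the noise bound holds whenever
$$\alpha\le\frac{2\sigma}{D\sqrt n}.\tag{8}$$
The definition of $D$ gives $\mu\le\sigma/(D\sqrt n)$. Unused coordinates receive the loss $\frac\mu2\|\cdot\|^2$. We will see that $w^*$ minimizes $\lambda$ over all of $\mathbb R^d$, so it is a flattest minimizer.

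**Family 1: the cube-root term.** Assume $\sigma>0$. Take $m=n$, scalar $y$, $\ell=D/4$, and
$$r=\min\big\{\ell,\ L/K,\ (\sigma D/(K\sqrt n))^{1/3}\big\}.$$
Let $U$ be a maximal $\frac1{16}$-separated subset of the unit ball in $\mathbb R^n$. A volume comparison gives $|U|\ge16^n$. For $\theta\in\{\pm1\}^U$, define
$$\Psi_\theta(x)=\sum_{u\in U}\theta_u\psi(x-u).$$
The summands have disjoint supports.

The hidden parameter is $u^*\in U$, and $x^*=\ell u^*$. A sample is $(\zeta,\theta)$, where $\theta_{u^*}=1$ and the other signs are independent and uniform. The loss is
$$f=\frac\alpha2\|x-\zeta\|^2+\frac L4y^2-\gamma r^2\Psi_\theta(x/\ell)h(y/r),\qquad\alpha=\mu+\frac{C\gamma r^2}{\ell^2}.$$
Definitions 1 and 2 follow from (7). Condition (8) holds because
$$\alpha-\mu=\frac{16CcKr^3}{D^2}\le\frac\sigma{D\sqrt n}.$$
This inequality is the source of the cube root.

All bumps except the one at $u^*$ cancel in expectation. Consequently $\lambda(w^*)=L/2-\gamma$, and for every $w$,
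$$\lambda(w)\ge F_{yy}(w)\ge L/2-\gamma\,\psi(x/\ell-u^*).$$
An output with excess sharpness below $\gamma$ therefore identifies $u^*$.

Compare with the law in which $\zeta$ is centered and all signs are uniform. The divergence per sample is at most $\frac18+\log2$. By Fano's inequality, $u^*$ is identified with probability at most
$$\frac{n/8+(n+1)\log2}{4n\log2}<\frac12.$$
The average of $\varepsilon_{\rm sh}$ over $u^*$ is thus at least $\gamma/2$.

**Family 2: the term $KD/\sqrt n$.** Take $m=n$, scalar $y$, and $\ell=r=\min\{D/(4\sqrt n),L/K\}$. The hidden parameter is $\theta\in\{\pm1\}^n$, and $x^*=r\theta$. A sample is $(\zeta,j,\theta_j)$ with $j$ uniform in $\{1,\dots,n\}$. The loss is
$$f=\frac\mu2\|x-\zeta\|^2+\frac L4y^2+\frac{C\gamma}2(x_j-r\theta_j)^2-\gamma r^2\psi(x_j/r-\theta_j)h(y/r).$$
It is admissible by (7) and (8). Here $\lambda(w^*)=L/2-\gamma$, and
$$\lambda(w)\ge\frac L2-\frac\gamma n\sum_j\psi(x_j/r-\theta_j).$$
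The excess sharpness is therefore at least $\gamma$ times the fraction of coordinates with $\operatorname{sign}x_j\ne\theta_j$.

A given index $j$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. On this event, condition on all sampled indices and on the other signs. The two values of $\theta_j$ then give laws with KL divergence $8nr^2/D^2\le\frac12$, and hence total variation at most $\frac12$. Any guess errs with probability at least $\frac14$. The average excess sharpness is at least $\gamma/16$.

**Family 3: the logarithmic term.** Take $m=1$, $k=\lfloor(d-1)/2\rfloor$, $y=(y_+,y_-)\in\mathbb R^k\times\mathbb R^k$, and
$$\ell=r=\min\big\{D/4,\ L/K,\ (L/K)\sqrt{\log d/n}\big\}.$$
The hidden parameter consists of a sign $\theta$ and a coordinate $i^*$ of the block $y_\theta$. Put $x^*=\theta r/4$.

A sample is $(\zeta,\omega)$, where $\omega$ consists of $2k$ independent signs. They are uniform, except that $\mathbb E\omega_{i^*}=\kappa:=8\gamma/L<1$. The loss is
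$$f=\frac\mu2(x-\zeta)^2+\frac L{16}\sum_i(4+\omega_i)y_i^2+\gamma r^2\Big[q\Big(\frac xr-\frac14,\frac{y_+}r\Big)+q\Big(\frac xr+\frac14,\frac{y_-}r\Big)\Big].$$
It is admissible by convexity of $q$, (7) and (8). The matrix $\nabla^2F(w^*)$ is diagonal, with largest entry $L/2+5\gamma$. Applying (6) in coordinate $i^*$ gives
$$\lambda(w)-\lambda(w^*)\ge\gamma\,[1-\cos(x/r-\theta/4)].$$
For every $x$, the right sides for $\theta=\pm1$ sum to at least $2\gamma(1-\cos\frac14)$. The average excess sharpness is therefore at least $\gamma(1-\cos\frac14)(1-\mathrm{TV})$, where TV compares the laws of $S$ given $\theta=\pm1$.

Given $\theta$, the Gaussian and sign parts of $S$ are independent. The two Gaussian parts have divergence $r^2/(2D^2)\le\frac1{32}$, so they contribute at most $\frac18$ to TV. Since $d\le(1+k)^2$,
$$n\kappa^2\le64c^2\log d\le\tfrac1{16}\log(1+k).$$
Each sign part, mixed over $i^*$, thus has $\chi^2$-divergence from the uniform law equal to
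$$\frac{(1+\kappa^2)^n-1}k\le\frac{(1+k)^{1/16}-1}k\le\frac1{16}.$$
Each is therefore within $\frac18$ of uniform in total variation. Hence $\mathrm{TV}\le\frac38$, and the average excess sharpness is at least a constant times $\gamma$. ∎

### A.6 Proof of Theorem 3 (Saturation at Order Four)

With a bounded fourth derivative, (2) holds with $e_\rho=\rho^4/24$. The upper bound follows from (5) with $\rho=n^{-1/8}$ and $\eta=1/((1+\tau)\sqrt T)$.

For the logarithmic lower bound, use Family 3 with $r=\frac14$ and $\gamma=c_p\min\{1,\sqrt{\log d/n}\}$. A sufficiently small $c_p>0$ enforces all derivative bounds and the bound on $\kappa$.

For the term $n^{-1/4}$, we modify Family 1 so that a quartic term supplies most of the convexity. Let $\tilde h''=1+h$ with $\tilde h(0)=\tilde h'(0)=0$. For $x\in\mathbb R^n$ and $y\in\mathbb R$, put
$$Q(x,y)=h(x/2)h(y)^2+A\,[V(\|x\|)+\tilde h(y)],\qquad A=\max\{66,1/V'(1)\}.$$
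The derivatives of $Q$ of orders $2,\dots,p$ have dimension-free bounds.

The Hessian of $x\mapsto h(x/2)$ is at least $I/8$ on the unit ball and at least $-I/4$ everywhere. The Hessian of $V(\|x\|)$ is positive semidefinite, and is at least $V'(1)I$ outside the unit ball. Writing $h=h(y)$, we obtain
$$Q_{xx}\succeq h^2I/8,\qquad\|Q_{xy}\|^2\le4h^3,\qquad Q_{yy}\ge A+(A-2)h.$$
Since $(h^2/16)(A-2)h\ge4h^3$, it follows that
$$\nabla^2Q\succeq\operatorname{diag}(h^2I/16,\ A).$$

Let $\Pi(x,y)=\Psi_\theta(4x)h(y)$. The bound $h'^2\le2h$ gives $\nabla^2\Pi\preceq C_1\operatorname{diag}(hI,1)$ for an absolute constant $C_1\ge1$. Set $\alpha=n^{-1/2}$ and $\gamma=n^{-1/4}/(2C_1)$. Then
$$C_1\gamma h\le h^2/16+\alpha,\qquad C_1\gamma\le A.$$
Hence the loss
$$f=c_p\Big[\frac\alpha2\|x-\zeta\|^2+Q-\gamma\Pi\Big]$$
is convex. With the samples of Family 1 for $D=1$, it meets the derivative and noise bounds when $c_p$ is small.

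The point $w^*=(u^*/4,0)$ minimizes $F$, and $\lambda(w^*)=c_p(A-\gamma)$. For every $w$, we have $\lambda(w)\ge c_p[A-\gamma\psi(4x-u^*)]$. The Fano bound of Family 1 gives average excess sharpness at least $c_p\gamma/2$. ∎

### A.7 Proof of Theorem 4 (Nonconvex Impossibility)

The output $0$ gives the upper bound, since $\lambda^*\ge0$. For the lower bound, use Family 1 with $D=R$, $\mu=\alpha=0$ and $r=\min\{R/4,L/K\}$. The derivative bounds still follow from (7).

Every sample loss is at least $(L/4-\gamma/2)y^2\ge0$ and vanishes on $\{y=0\}$. So $w^*$ minimizes every sample loss, and the noise at $w^*$ is zero. The sharpness comparison and the Fano bound are unchanged. ∎

## Appendix B: Additional Material for Section 5

### B.1 Proof of Theorem 5 (Flatter in Training, Sharper at Test Time)

**The problem.** Put $a=\frac18$. Let $z=(j,\theta)$ be uniform on $\{1,\dots,8n\}\times\{\pm1\}$, and let
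$$f(w,z)=q(x_j-\theta a,y),$$
with $q$ from Appendix A.5. This loss satisfies Definitions 1 and 2 with $\mu=0$ and absolute constants $L,K$. Every $(x,0)$ with $\|x\|_\infty\le\frac38$ minimizes all sample losses. At such a point,
$$\lambda(x,0)=5-\frac{\cos a}{8n}\sum_j\cos x_j,\qquad\lambda_S(x,0)=5-\frac1n\sum_i\cos(x_{j_i}-\theta_ia).\tag{9}$$
By (6), $\lambda\ge5-\cos a$ everywhere. Thus $w^*=0$ and $\lambda^*=5-\cos a=\lambda_S(0)$.

In the region $\|x\|_\infty\le\frac38$, every batch satisfies
$$\partial_yF_B=\kappa y\ \text{ for some }\kappa\in[4,6],\qquad\partial_{x_j}F_B=h(y)G_j(x_j).$$
Here $G_j(\xi)=|B|^{-1}\sum\sin(\xi-\theta a)$, where the sum runs over the batch examples with index $j$. In particular, $\sum_j|G_j(x_j)|\le1$.

**An invariant region.** We show that (1) preserves $\|x\|_\infty\le a$ and $|y|\le\rho$ whenever $\rho\le\frac1{10}$. Primes denote the perturbed point, and a plus sign denotes the next iterate.

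Since $\|g_x\|\le y^2/2\le|g_y|$, the $y$-component $\nu$ of $g/\|g\|$ satisfies $|\nu|\ge\frac12$ and $\nu y\ge0$. Therefore
$$y'=(1-s\kappa)y+\rho\nu,\qquad|y'|\ge\rho/2.$$
Also $x_j'=x_j+\omega G_j(x_j)$, where $\omega=(\rho/\|g\|-s)h(y)$, or $\omega=0$ if $y=0$. Since $\|g\|\ge4|y|$, we have $|\omega|\le\rho^2$. So $\|x'\|_\infty\le\frac38$, and for some $\kappa'\in[4,6]$,
$$y^+=(1-\eta\kappa')(1-s\kappa)y-\eta\kappa'\rho\nu.$$
This gives $|y^+|\le\rho$.

If $j$ does not occur in the batch, $x_j$ is unchanged. Otherwise $G_j$ has a zero $x^\circ\in[-a,a]$, and its slope on $[-\frac38,\frac38]$ lies in $[\frac1{2n},1]$. Thus $x_j'-x^\circ$ equals $x_j-x^\circ$ times a factor in $[\frac12,\frac32]$. Substituting into
$$x_j^+=x_j-s\,h(y)G_j(x_j)-\eta\,h(y')G_j(x_j')$$
yields
$$x_j^+-x^\circ=(1-\vartheta)(x_j-x^\circ),\qquad\frac{\eta\,h(\rho/2)}{4n}\le\vartheta\le1.\tag{10}$$
Hence $|x_j^+|\le a$. The invariance also gives $F(w_t)\le3y_t^2\le3\rho^2$.

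**The two sharpness values.** Let $N$ be the number of training examples whose index occurs only once. Then $\mathbb EN\ge7n/8$. For such an example $(j,\theta)$, every batch containing it has $x^\circ=\theta a$. By (10), $x_j\to\theta a$.

Put $\delta=1-\cos a$. In the formula for $\lambda_S-\lambda^*$ from (9), each of these $N$ examples contributes $-\delta/n$ in the limit. Every other example contributes at most $(\cos a-\cos2a)/n\le3\delta/n$. Replacing $y_t$ by $0$ changes either sharpness by at most $K\rho$. Therefore
$$\mathbb E\limsup_t\lambda_S(w_t)\le\lambda^*-\frac\delta2+K\rho,\qquad\mathbb E\liminf_t\lambda(w_t)\ge\lambda^*+\frac{7\delta\cos a}{64}-K\rho.$$

**SGD.** By induction, $|y_{t+1}|\le(1-4\eta)|y_t|$ and $\|x_{t+1}-x_t\|\le\eta y_t^2/2$. Summing gives $\|x_t\|\le\rho^2/8$, so $\|w_t\|\le2\rho$. Both sharpness values stay within $2K\rho$ of $\lambda^*$.

The theorem follows with $c=\delta/20$ and $\rho_0=\min\{\frac1{10},c/(4K)\}$. ∎
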